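# A sharp threshold for detecting lack of fit in binary paired comparison data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many comparisons are needed to show that the Bradley–Terry model does not fit. Tests must keep their level on every comparison graph and for all merits. Under the alternative, the $K$ items have unobserved types, each pair is compared at most once, and each item takes part in a bounded number of comparisons on average. Let $\rho$ be the spectral radius of the kernel of expected wins. Outside an explicit class of alternatives with exact symmetries, lack of fit is detectable if and only if $\rho\ge1$. This is the percolation threshold of the directed graph of wins, and it does not grow as the departure from the model shrinks. For every $\rho>1$, a single test with finite-sample validity gives exponentially small p-values and detects local alternatives at the optimal rate $K^{-1/2}$. The test rests on a new concentration inequality for cycles found by a random walk on the graph of wins. For Erdős–Rényi designs, the threshold applies to every strongly transitive alternative with win probabilities bounded away from zero.

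## 1 Introduction

Rankings of players, products and language models are commonly obtained by fitting the model of Bradley and Terry (1952), abbreviated BT. In large applications most pairs never meet, and those that do often meet once. The number of parameters is then comparable to the number of observations, and it is unclear whether the model can be checked at all.

Let $\mathcal V=\{1,\ldots,K\}$ be the set of items. The comparison graph $\mathcal G$ has one edge for each comparison. Outcomes are independent, and in a comparison of $i$ with $j$,

$$
\mathbb P(i\text{ beats }j)=\Lambda(\nu_{ij}),\qquad \Lambda(t)=\frac{e^t}{1+e^t},\qquad \nu_{ij}=-\nu_{ji}.
$$

Orienting each edge from winner to loser gives the *win graph* $\mathcal D$, whose directed edges we call arcs. The BT hypothesis is

$$
\nu_{ij}=\mu_i-\mu_j\quad\text{for some }\mu\in\mathbb R^K. \tag{1}
$$

Any violation of (1) is called lack of fit (LOF). A randomized test $\phi(\mathcal D)\in[0,1]$ has *level* $\alpha$ if $\mathbb E_\mu\phi\le\alpha$ for every fixed $\mathcal G$ and every $\mu$. Its validity therefore does not depend on how the comparisons were scheduled in advance.

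Singh and Davidov (2026) studied LOF with respect to (1) for cardinal outcomes. They showed that their statistics vanish on trees, and linked power to the presence of cyclic triads. For unreplicated random designs they assume that the violation lies in a known small set of items, on which the graph is above its connectivity threshold. They pose the construction of principled tests for the BT model as an open problem. We address that problem together with the question behind their analysis: which cycles must the data contain before LOF can be detected?

The closest results for binary data are those of Makur and Singh (2024, 2025). They obtain minimax separation rates using statistics built from repeated comparisons of the same pair. Seshadri and Ugander (2019) prove lower bounds by cycle decompositions, and Georgakopoulos and Tyros (2016) test (1) when win probabilities can be queried. Chatterjee and Bhattacharya (2026) analyze the triad count of Kendall and Babington Smith (1940) in complete tournaments with latent types. None of these results covers our regime, in which there is no replication, the number of triads stays bounded, and $\mathcal G$ is disconnected.

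Our contributions are the following.

1. For an arbitrary comparison graph, we construct a statistic with a sub-Gaussian null tail that is uniform in the merits (Theorem 2.1). We also bound the evidence that any test can extract from given data (Theorem 2.2).
2. For growing graphs, we find the exact detection threshold and settle the critical case (Theorem 3.1).
3. Above the threshold, we attain the parametric rate despite the $K$ nuisance parameters (Theorem 3.2). We also show that our one nondegeneracy condition cannot be dropped, and that the threshold remains finite without it (Proposition 3.1).

Section 2 treats fixed graphs and Section 3 growing graphs. Section 4 computes thresholds in examples, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 A test for LOF on an arbitrary comparison graph

Under (1), the probability of an outcome depends only on the number of wins of each item. Reversing a directed cycle of $\mathcal D$ therefore leaves it unchanged. We use this symmetry on cycles that are selected by looking at the outcomes.

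The *core* of a set $U\subset\mathcal V$ is the largest $H\subset U$ in which every item has an arc into $H$. Equivalently, it consists of the items from which a directed cycle can be reached without leaving $U$.

Set $W_1=\emptyset$. Round $k=1,2,\ldots$ proceeds as follows.

1. Let $H_k$ be the core of $\mathcal V\setminus W_k$. Stop if it is empty.
2. Start at the smallest item of $H_k$. From the current item $i$, follow one of its $s(i)$ arcs into $H_k$, chosen uniformly. Continue until an item is visited twice. This closes a directed cycle $C_k$.
3. Add all items visited in the round to $W_k$, giving $W_{k+1}$.

For $i\in C_k$, let $i^+$ and $i^-$ be its successor and predecessor on the cycle. Given $f:\mathcal V^2\to[0,1]$, define

$$
T_k=\sum_{i\in C_k:\ s(i)\ge2}\{f(i,i^+)-f(i,i^-)\},\qquad R(f)=\max_{k\ge0}|T_1+\cdots+T_k|. \tag{2}
$$

Cores can be maintained by deleting items that have no arcs left. Given $f$, the statistic is thus computed in time linear in the size of $\mathcal G$.

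**Theorem 2.1.** *Suppose (1) holds. For every comparison graph, every $\mu$, every fixed $f$ and every $t>0$,*

$$
\mathbb P_\mu\{R(f)\ge t\}\le4\exp\{-t^2/(8K)\}.
$$

No merits are estimated, and neither connectivity nor replication is required. The restriction $s(i)\ge2$ in (2) is what allows the statistic to be written as the difference of two martingales. One belongs to the walk on $\mathcal D$, and the other to the walk on $\mathcal D$ with all the $C_k$ reversed.

Several ingredients have precedents. Conditioning on degrees is standard for logit models (Graham, 2017). Makur and Singh (2024) use the equivalence of (1) with reversibility of a Markov chain, and shuffle cycles to calibrate their test numerically. Reversing the loop of a random walk is an old device for simulating ice models (Rahman and Stillinger, 1972). Our successive removal of cycles resembles the algorithms in Shapley and Scarf (1974) and Wilson (1996). The two martingales are analogous to the forward–backward decomposition of Lyons and Zheng (1988).

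The next result shows that directed cycles are the only source of evidence. Let $e(\mathcal D)$ be the number of arcs that lie on a directed cycle.

**Theorem 2.2.** *Every test of level $\alpha$ satisfies $\phi(\mathcal D)\le\alpha\,2^{e(\mathcal D)}$ for every $\mathcal D$.*

This is a testing counterpart of Ford's (1957) condition for existence of the maximum likelihood estimator; see Zhang (2026) for recent work on that condition.

## 3 The threshold for LOF in growing comparison graphs

Without replication, alternatives must have some structure. Independent mean-zero perturbations of the win probabilities, for instance, leave the law of the data unchanged. We use a nonparametric latent type model, in which the schedule may also depend on the types.

**Condition 3.1.** The items have unobserved IID types $x_i$, uniform on $[0,1]$. Given the types, distinct pairs are independent. The pair $\{i,j\}$ is compared once with probability $\kappa(x_i,x_j)/K$, and otherwise not at all, and $\nu_{ij}=\nu(x_i,x_j)$. The measurable function $\kappa$ is symmetric and bounded away from $0$ and $\infty$. The measurable function $\nu$ is skew-symmetric and bounded.

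The model is determined by the *win kernel* $a(x,y)=\kappa(x,y)\Lambda(\nu(x,y))$. Write

$$
A\xi(x)=\int a(x,y)\xi(y)\,dy,\qquad A^*\xi(x)=\int a(y,x)\xi(y)\,dy,
$$

and let $\rho=\rho(a)$ be the spectral radius of $A$ on $L^2[0,1]$. We call $a$ *linear* if $\log\{a(x,y)/a(y,x)\}=\mu(x)-\mu(y)$ almost everywhere for some function $\mu$.

A sequence of alternatives is *detectable* if there are tests with levels tending to $0$ and powers tending to $1$. It is *undetectable* if the power tends to $0$ whenever the level does. Power is averaged over types, graph and outcomes.

Since types are unobserved, we need to describe what an item's record reveals about its type. For a finite rooted tree $F$ with oriented edges, put

$$
t_F(x)=\int\prod_{(v\to w)\in F}a(y_v,y_w)\prod_{v\ne\mathrm{root}}dy_v,\qquad y_{\mathrm{root}}=x.
$$

These functions include the expected number of wins, the expected number of losses, the expected number of wins of beaten opponents, and so on. Let $\mathcal I$ be the $\sigma$-field they generate. It is the directed version of the minimal invariant $\sigma$-field of Grebík and Rocha (2022), and it is unchanged when $a$ is multiplied by a constant. For a bounded kernel $b$, write $\bar b=\mathbb E(b\mid\mathcal I\otimes\mathcal I)$.

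**Condition 3.2.** The kernel $\bar a$ is not linear.

If the $t_F$ separate the types, then $\bar a=a$ and Condition 3.2 says only that (1) fails. This is the case, for example, with finitely many types that have different expected numbers of wins. An alternative violates the condition only if its entire LOF averages out over types that agree on every $t_F$.

We now define a test that does not depend on $a$. Take two rooted oriented trees $F,F'$ and integers $L,q\ge2$. Assign each comparison independently to a pilot sample with probability $1/q$. Let $N_F(i)$ count the injective, arc-preserving maps of $F$ into the pilot win graph that send the root to $i$. Set

$$
f(i,j)=L^{-2}\min\{N_F(i),L\}\min\{N_{F'}(j),L\}, \tag{3}
$$

and compute $R(f)$ from the remaining comparisons. Enumerate all quadruples $(F,F',L,q)$, and let $R_r$ be the statistic for the $r$th. For any sequence $r_K\to\infty$, define

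$$
\mathsf p=\min_{r\le r_K}\ 4r(r+1)\exp\{-R_r^2/(8K)\}. \tag{4}
$$

Apply Theorem 2.1 conditionally on each pilot sample and take a union bound. This shows that rejecting when $\mathsf p\le\alpha$ has level $\alpha$ for every $K$. Using estimated item characteristics in place of replication goes back to Tukey (1949).

**Theorem 3.1.** *Suppose Condition 3.1 holds.*

*(i) If $\rho<1$, the alternative is undetectable.*

*(ii) If $\rho>1$ and Condition 3.2 holds, there is $c>0$ such that $\mathbb P(\mathsf p\le e^{-cK})\to1$.*

*(iii) If $\rho=1$ and Condition 3.2 holds, the alternative is detectable.*

*In particular, under Conditions 3.1 and 3.2, LOF is detectable if and only if $\rho\ge1$.*

The value $\rho=1$ is where a giant strongly connected component appears in $\mathcal D$ (Karp, 1990; Bloznelis, Götze and Jaworski, 2012). A giant component of $\mathcal G$ does not suffice. In an Erdős–Rényi design with mean degree between $1$ and $2$, the number of independent cycles of $\mathcal G$ is of order $K$, yet Section 4 shows that $\rho<1$. The order of the exponent in (ii) is optimal by Theorem 2.2, since there are only $O_p(K)$ comparisons.

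We turn to local alternatives. Let $\mu$ be bounded, let $g$ be bounded and skew-symmetric, and consider

$$
\nu_K(x,y)=\mu(x)-\mu(y)+\delta_K\,g(x,y),\qquad 0<\delta_K\to0. \tag{5}
$$

In the next theorem, $a$, $\rho$ and $\mathcal I$ refer to the limiting linear kernel.

**Theorem 3.2.** *Suppose Condition 3.1 holds with $\nu_K$ as in (5), and $\rho>1$. Suppose that $\overline{ag}/\bar a$ is not almost everywhere of the form $\psi(x)-\psi(y)$. Then the alternatives are detectable if and only if $K\delta_K^2\to\infty$. In that case $\mathsf p\to0$ in probability.*

The lower bound holds even if the types and merits are known. Not knowing them therefore costs nothing in the rate, however close $\rho$ is to one. When $\kappa$ is constant, $\overline{ag}/\bar a$ is the conditional mean of $g$ given the merits of the two items.

The last result concerns alternatives that violate Condition 3.2.

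**Proposition 3.1.** *Suppose Condition 3.1 holds.*

*(i) If $\bar a$ is linear and $(a-\bar a)^2\le\bar a/8$ almost everywhere, the alternative is undetectable, whatever the value of $\rho$.*

*(ii) If $a$ is not linear, the alternative with win kernel $d\,a$ is detectable for every sufficiently large constant $d$.*

Comparisons can be discarded at random, so detectability of $d\,a$ is monotone in $d$. Every nonlinear kernel thus has a finite critical value of $d$. That value is at least $1/\rho(a)$, with equality under Condition 3.2.

## 4 Illustrative examples

Let $\kappa\equiv d$, so that $\mathcal G$ is an Erdős–Rényi graph with about $dK/2$ edges, and write $p=\Lambda(\nu)$. Under Condition 3.2, LOF is detectable exactly when

$$
d\ge d^*=1/\rho(p).
$$

Let $\varphi$ be a positive eigenfunction of $p$. Since $p(x,y)+p(y,x)=1$, we have $\rho(p)\int\varphi^2=\frac12(\int\varphi)^2$. Also $\rho(p)\ge\inf p$. Hence $2\le d^*\le1/\inf p$.

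**Strong stochastic transitivity.** Suppose $p(x,y)$ is nondecreasing in $x$. For $|\xi|\le1$,

$$
|A\xi(x)-A\xi(x')|\le|A1(x)-A1(x')|.
$$

Thus $A\xi$ is a function of $A1$, and so is $A^*\xi=d\int\xi-A\xi$. It follows that $\bar a=a$. The threshold $d^*$ therefore applies to every such kernel that is not BT.

For example, let the better item win with a fixed probability $\theta\in(1/2,1)$. The positive eigenfunction is $\{\theta/(1-\theta)\}^x$, and

$$
d^*=\frac1{2\theta-1}\log\frac\theta{1-\theta}.
$$

At $\theta=3/4$, the threshold is $K\log3\approx1.10K$ comparisons in total.

**Rock, paper, scissors.** Take three groups, each of which beats the next with probability $(1+\theta)/2$, where $0<\theta<1$. Comparisons within a group are fair. If the three frequencies are not all equal, then $A1$ is not constant, so it singles out one group $S$. The function $A1_S$ separates all three groups, and the threshold is $d^*$.

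If the frequencies are exactly equal, then $\bar a\equiv d/2$. By Proposition 3.1, the threshold is finite but at least $1/(4\theta^2)$.

**Small departures.** Let $\nu(x,y)=\mu(x)-\mu(y)+\delta g(x,y)$ with $\delta$ fixed. Then $A1(x)$ is within $O(\delta)$ of $d\int\Lambda(\mu(x)-\mu(y))\,dy$. This is an increasing function of $\mu(x)$ with derivative bounded below. Hence $\mu$ is uniformly within $O(\delta)$ of an $\mathcal I$-measurable function, and $\|a-\bar a\|_\infty=O(\delta)$. For all sufficiently small $\delta$, the classification is therefore complete: LOF is detectable if and only if $\rho\ge1$ and Condition 3.2 holds.

## 5 Discussion

Checking the BT model takes far less data than fitting it by maximum likelihood. In an Erdős–Rényi design, the estimator requires a connected graph and hence order $K\log K$ comparisons. LOF becomes detectable after an explicit constant multiple of $K$ comparisons.

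The lower bound uses the fact that the merits in (1) are unrestricted and that the level is required for each graph. Known bounds on the merits, or a level averaged over a known random design, would define different problems. The bound does cover any test whose rejection probability on each graph equals $\alpha$ on some open set of merits, since that probability is analytic in $\mu$.

We have not found the exact threshold when Condition 3.2 fails. There the problem resembles community detection (Mossel, Sly and Sohn, 2024). Our guarantees for power are asymptotic, and the constants in (4) are conservative. We have not studied numerical performance.

## References

Bloznelis, M., Götze, F. and Jaworski, J. (2012). Birth of a strongly connected giant in an inhomogeneous random digraph. *J. Appl. Probab.* 49.

Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs I. *Biometrika* 39.

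Chatterjee, S. and Bhattacharya, B. B. (2026). Transitivity in inhomogeneous random tournaments. arXiv:2606.02340.

Ford, L. R. (1957). Solution of a ranking problem from binary comparisons. *Amer. Math. Monthly* 64.

Georgakopoulos, A. and Tyros, K. (2016). The Bradley–Terry condition is $L_1$-testable. arXiv:1609.05194.

Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. *Econometrica* 85.

Grebík, J. and Rocha, I. (2022). Fractional isomorphism of graphons. *Combinatorica* 42.

Karp, R. M. (1990). The transitive closure of a random digraph. *Random Structures Algorithms* 1.

Kendall, M. G. and Babington Smith, B. (1940). On the method of paired comparisons. *Biometrika* 31.

Krivelevich, M. and Sudakov, B. (2013). The phase transition in random graphs: a simple proof. *Random Structures Algorithms* 43.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.

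Makur, A. and Singh, J. (2024). Minimax hypothesis testing for the Bradley–Terry–Luce model. arXiv:2410.08360.

Makur, A. and Singh, J. (2025). Hypothesis testing for generalized Thurstone models. arXiv:2512.02912.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162.

Mossel, E., Sly, A. and Sohn, Y. (2024). Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.

Rahman, A. and Stillinger, F. H. (1972). Proton distribution in ice and the Kirkwood correlation factor. *J. Chem. Phys.* 57.

Seshadri, A. and Ugander, J. (2019). Fundamental limits of testing the independence of irrelevant alternatives in discrete choice. *Proc. ACM EC*.

Shapley, L. and Scarf, H. (1974). On cores and indivisibility. *J. Math. Econom.* 1.

Singh, R. and Davidov, O. (2026). Testing for lack of fit in paired comparison data. arXiv:2604.00426.

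Tukey, J. W. (1949). One degree of freedom for non-additivity. *Biometrics* 5.

Wilson, D. B. (1996). Generating random spanning trees more quickly than the cover time. *Proc. STOC*.

Zhang, Y. (2026). Interpolation and separability thresholds of Bradley–Terry regression on comparison graphs. arXiv:2612.03258.

## Appendix A: Proofs

### Proof of Theorem 2.1

Let $\omega$ be the sequence of arcs followed in all rounds. Obtain $\mathcal D'$ from $\mathcal D$ by reversing all the cycles $C_k$, which are vertex-disjoint. Let $\omega'$ follow, in each round, the same arcs as $\omega$ until it reaches $C_k$, and then go around $C_k$ in the opposite direction.

The reversed arcs inside $\mathcal V\setminus W_k$ are those of the cycles $C_j$ with $j\ge k$. Reversing them changes neither reachability inside this set nor the set of its items that lie on directed cycles. Hence the cores $H_k$ are the same for $\mathcal D'$. The numbers $s(i)$ are also the same, because $C_k\subset H_k$. Thus $\omega'$ is a possible run on $\mathcal D'$, and $(\mathcal D,\omega)\mapsto(\mathcal D',\omega')$ is an involution. It preserves the joint probability

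$$
\mathbb P_\mu(\mathcal D)\prod_{i\text{ visited}}s(i)^{-1}.
$$

Each visited item $i$ chooses exactly one arc. If $s(i)=1$, put $\Delta_i=0$. Otherwise, let $j$ be the head of the chosen arc and $j_2,\ldots,j_{s(i)}$ the heads of the other available arcs, and put

$$
\Delta_i=f(i,j)-\frac1{s(i)-1}\sum_{l=2}^{s(i)}f(i,j_l).
$$

Given $\mathcal D$ and the earlier choices, $\Delta_i$ has mean zero, and $|\Delta_i|\le1$. The partial sums, in order of visit, form a martingale with at most $K$ steps. Let $S_k$ be its value at the end of round $k$. The maximal Azuma inequality gives

$$
\mathbb P(\max_k|S_k|\ge t/2)\le2e^{-t^2/(8K)}.
$$

The same bound holds for the sums $S_k'$ computed from $(\mathcal D',\omega')$, since this pair has the same law.

At every visited item, the available arcs that were not chosen are the same in the two runs. The chosen head differs only on the cycles, where $i^+$ is replaced by $i^-$. Therefore $S_k-S_k'=T_1+\cdots+T_k$, and a union bound completes the proof. ∎

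### Proof of Theorem 2.2

Number the strongly connected components of $\mathcal D$ so that arcs between components point from larger to smaller numbers. Give the items in component $l$ the merit $tl$. As $t\to\infty$, $\mathbb P_\mu(\mathcal D)\to2^{-e(\mathcal D)}$. The claim follows from $\phi(\mathcal D)\mathbb P_\mu(\mathcal D)\le\alpha$. ∎

### Auxiliary results

We write whp for "with probability tending to one". The positive constants $c,C$ do not depend on $K$ and may change from line to line. Below, $a_K\to a$ uniformly, all these kernels take values in $[m,M]\subset(0,\infty)$, and $a_{ij}=a_K(x_i,x_j)$. Three standard facts are used repeatedly.

*Averages over types.* For a bounded kernel $b$, Hoeffding's inequality and a union bound give

$$
\max_i\Big|K^{-1}\sum_jb(x_i,x_j)-\int b(x_i,y)\,dy\Big|\to0\quad\text{in probability}. \tag{6}
$$

*Doeblin chains.* Suppose all rows of a transition kernel $P$ dominate $c$ times one probability measure. Then $P$ contracts total variation by the factor $1-c$. It has a unique stationary law $\pi$, and $\|\omega-\pi\|_1\le\|\omega-\omega P\|_1/c$ for every law $\omega$. Covariances decay geometrically. If $b$ is bounded and $\pi(b)=0$, then $\psi=\sum_{t\ge0}P^tb$ solves $\psi-P\psi=b$, with $\|\psi\|_\infty\le C\|b\|_\infty$.

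*Poissonization.* In the *Poisson model*, the numbers of arcs from $i$ to $j$ are, given the types, independent Poisson variables with means $a_{ij}/K$. We allow $i=j$ and count a loop as a cycle. At an outcome with $n$ arcs, the model of Condition 3.1 has density at most $\exp(M+2Mn/K)$ with respect to the Poisson model. Since $n=O_p(K)$, statements that hold whp or in the $O_p$ sense in the Poisson model also hold under Condition 3.1. In the Poisson model, splitting the comparisons at random gives two Poisson graphs that are independent given the types.

Let $\Pi$ denote conditional expectation given $\mathcal I$. Call a function *regular* if it is $\mathcal I$-measurable and lies between two positive constants.

**Lemma A.1.**

*(a) The span of the $t_F$ is dense in $L^2(\mathcal I)$. Moreover $A\Pi=\Pi A$, and this operator has kernel $\bar a$.*

*(b) There are regular $\varphi,\varphi^*$ with $A\varphi=\rho\varphi$ and $A^*\varphi^*=\rho\varphi^*$. For $\ell\ge2$, $c\rho^\ell\le\operatorname{tr}A^\ell\le C\rho^\ell$.*

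*(c) If $\rho>1$, there are regular $\zeta,u$ with $\zeta=1-e^{-A\zeta}$ and $uA\zeta=A^*(u\zeta)$. Given $\zeta$, the second equation has only one bounded positive solution, up to a constant factor.*

**Proof.** (a) Joining two trees at their roots multiplies the functions $t_F$. Attaching a new root applies $A$ or $A^*$. By the monotone class theorem, the span is dense, and both operators preserve bounded $\mathcal I$-measurable functions. Hence $A\Pi=\Pi A\Pi=\Pi A$.

(b) By Jentzsch's theorem, an operator with a bounded, strictly positive kernel has a positive eigenfunction for its spectral radius. Applying $A\Pi$ to this eigenfunction gives a regular one. The same argument applies to $A^*$. Finally, $\operatorname{tr}A^\ell$ lies between $m\int A^{\ell-1}1$ and $M\int A^{\ell-1}1$, and $c\varphi\le1\le C\varphi$.

(c) The map $\xi\mapsto1-e^{-A\xi}$ is monotone, and it increases $\epsilon\varphi$ when $\epsilon$ is small. Its iterates from $1$ therefore decrease to a regular fixed point $\zeta$. The chain with transition density $a(x,y)\zeta(y)/A\zeta(x)$ is a Doeblin chain. It maps a density $\varrho$ to $\zeta A^*(\varrho/A\zeta)$, so its stationary density is regular. Write this density as $u\zeta A\zeta$. ∎

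**Lemma A.2.** *Let $\Gamma$ be a bounded kernel with $\bar\Gamma\ne0$. Compute (3) from a Poisson graph with kernel $a_K$. There are $F,F',L$, a constant $c_0>0$ and a nonrandom choice of sign such that whp*

$$
\pm K^{-2}\sum_{i,j}\Gamma(x_i,x_j)f(i,j)\ge c_0. \tag{7}
$$

**Proof.** By Lemma A.1(a), we can choose $F,F'$ with $\iint\Gamma(x,y)t_F(x)t_{F'}(y)\ne0$.

For bounded $b$, the mean of $K^{-1}\sum_ib(x_i)N_F(i)$ tends to $\int bt_F$. Copies of trees on disjoint sets of items are independent. A connected union of a fixed number of copies has at least $v-1$ arcs if it has $v$ vertices, so it occurs $O(K)$ times in expectation. The variance is therefore $O(1/K)$. The same count shows that $K^{-1}\sum_iN_F(i)^2$ has bounded mean and variance $O(1/K)$.

Approximate $\Gamma$ in $L^2$ by finite sums of products of bounded functions. The Cauchy–Schwarz inequality then gives

$$
K^{-2}\sum_{i,j}\Gamma(x_i,x_j)N_F(i)N_{F'}(j)\to\iint\Gamma(x,y)t_F(x)t_{F'}(y)
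$$

in probability. Since $N-\min(N,L)\le N^2/L$, truncation changes the left side by at most $C/L$ whp. Choose $L$ large. ∎

The next lemma describes the core after the removal of any small set of items. Suppose $\rho>1$ and write $\zeta_i=\zeta(x_i)$. For $\xi\in\mathbb R^K$, put $(\mathbf A\xi)_i=K^{-1}\sum_ja_{ij}\xi_j$ and $\Phi(\xi)=1-e^{-\mathbf A\xi}$. We condition on the types. By (6), we may assume that $\|\zeta-\Phi(\zeta)\|_\infty=o(1)$. Let $H(W)$ be the core of $\mathcal V\setminus W$ in the Poisson model.

**Lemma A.3.** *For every $\eta>0$ there is $\epsilon>0$ with the following property. If $\mathcal B$ is a nonrandom family of $O(K)$ vectors in $[-1,1]^K$, then whp*

$$
|\langle b,1_{H(W)}-\zeta\rangle|\le\eta K\quad\text{for all }b\in\mathcal B\text{ and all }W\text{ with }|W|\le\epsilon K.
$$

**Proof.** *Step 1: there is $\theta>0$ such that whp every set of at least $(1-\theta)K$ items contains a directed cycle.*

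We use depth-first search, as in Krivelevich and Sudakov (2013). Since $-\log(1-z)\ge z+z^2/2$, there is $c_1\in(0,1)$ with $\mathbf A\zeta\ge\zeta+4c_1$ for large $K$. Choose $\sigma\in(0,1/3)$ with $3M\sigma\le c_1$, and fix $U$ with $|U|\ge(1-\sigma)K$.

Run a depth-first search on $U$, revealing all arcs that leave an item when it is first entered. Stop after $n=\lfloor\sigma K\rfloor$ entries. An item of $U$ is *seen* once it is entered or is the head of a revealed arc. Let $\Xi_i$ be the sum of $\zeta_j$ over the items newly seen through the arcs of $i$.

While at most $2\sigma K$ items are seen, $\Xi_i$ has conditional mean at least

$$
(\mathbf A\zeta)_i-3M\sigma-O(1/K)\ge\zeta_i+2c_1.
$$

It is nonnegative and has a bounded conditional second moment. Hence $\mathbb E(e^{-s(\Xi_i-\zeta_i)}\mid\text{past})\le e^{-3c_1s/2}$ for a small fixed $s>0$. Except with probability $e^{-cK}$, either more than $2\sigma K$ items are seen or $\sum_i(\Xi_i-\zeta_i)\ge c_1n$. In both cases, at least $c_1n$ items are seen but not entered. Each of them is the head of an arc leaving the current search path.

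Let $\mathcal A$ be the event that the squared out-degrees of all items sum to at most $CK$. It holds whp and does not depend on $U$. On $\mathcal A$, the Cauchy–Schwarz inequality shows that the search path has at least $2c_2K$ items, for some constant $c_2>0$. Thus at least $c_2K$ items were entered while the path had at least $c_2K$ items. At each such entry, the conditional probability of having no arc into the path is at most $e^{-mc_2}$. Any such arc closes a cycle. Consequently

$$
\mathbb P(\mathcal A,\ U\text{ contains no directed cycle})\le2e^{-cK}.
$$

A union bound over $|U|\ge(1-\theta)K$, with $\theta\le\sigma$ small, proves the claim.

The set $\mathcal V\setminus(W\cup H(W))$ contains no directed cycle. Hence whp $|H(W)|\ge\theta K/2$ whenever $|W|\le\theta K/2$.

*Step 2: a large core is close to a product sample.*

For $|H|\ge\theta K/2$, put $\xi^H=\Phi(1_H)$. Its coordinates lie in $[c,1-c]$. Let $Q_\xi$ be the law of a random set that contains the items independently, with probabilities $\xi_i$. If $H(W)=H$, then every item of $H$ has an arc into $H$, and no item outside $H\cup W$ has one. Therefore

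$$
\mathbb P\{H(W)=H\}\le e^{M|W|}Q_{\xi^H}(H).
$$

By Hoeffding's inequality and a union bound over $i$, each $H$ contains a multiset of $\lceil\log^2K\rceil$ items over which every average of $a_{i\cdot}$ is within $M/\sqrt{\log K}$ of its average over $H$. Classify the sets $H$ by their size and one such multiset. There are $e^{o(K)}$ classes, and within a class $\xi^H$ varies by $o(1)$ in the supremum norm. If $\xi$ is the vector of one member of the class, then $Q_{\xi^H}(H)\le e^{o(K)}Q_\xi(H)$.

Fix $\eta_1>0$ and $b\in[-1,1]^K$. Applying Hoeffding's inequality to each $Q_\xi$ gives

$$
\mathbb P\Big\{|H(W)|\ge\theta K/2,\ |\langle b,1_{H(W)}-\xi^{H(W)}\rangle|>\eta_1K\Big\}\le e^{M|W|-2\eta_1^2K+o(K)}.
$$

For small $\epsilon\le\theta/2$, this survives a union bound over $|W|\le\epsilon K$, over $\mathcal B$, and over the rows of $(a_{ij}/M)$. So whp, for all these $W$, the set $H=H(W)$ satisfies

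$$
\max_{b\in\mathcal B}|\langle b,1_H-\xi^H\rangle|\le\eta_1K,\qquad\|\xi^H-\Phi(\xi^H)\|_\infty\le M\eta_1.
$$

*Step 3: approximate fixed points are close.*

Let $\xi,\xi'\in[c,1]^K$ each be within $M\eta_1$ of its image under $\Phi$. Suppose that $s=\min_i\xi_i/\xi_i'<1$. Strong concavity gives $\Phi(s\xi')\ge s\Phi(\xi')+cs(1-s)$. At a minimizing coordinate,

$$
s\xi_i'=\xi_i\ge\Phi(s\xi')_i-M\eta_1\ge s\xi_i'+cs(1-s)-2M\eta_1.
$$

Since $s\ge c$, we obtain $1-s\le C\eta_1$. Exchanging $\xi$ and $\xi'$ gives $\|\xi-\xi'\|_\infty\le C\eta_1$, with $C$ independent of $\eta_1$. Apply this to $\xi^H$ and $\zeta$, and take $\eta_1$ small. ∎

We next analyze one round. Let $(X_t)$ be a Markov chain on $n$ states, with an arbitrary starting point and all transition probabilities in $[c/n,C/n]$. Let $\tau$ be the first time that a state is repeated. Define $\tau_0<\tau$ by $X_{\tau_0}=X_\tau$, and put $\ell=\tau-\tau_0$.

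**Lemma A.4.** *Let $|h|\le1$, let $\gamma$ be the stationary mean of $h(X_0,X_1)$, and put*

$$
V=\sum_{t=\tau_0+1}^{\tau}\{h(X_{t-1},X_t)-\gamma\}.
$$

*Then*

$$
\mathbb E\tau^2\le Cn,\qquad\mathbb E\ell\ge c\sqrt n,\qquad\mathbb EV^2\le C\sqrt n,\qquad|\mathbb EV|\le C.
$$

**Proof.** The first bound follows from $\mathbb P(\tau>t)\le\prod_{l\le t}(1-cl/n)\le e^{-ct^2/(2n)}$. Next, $\mathbb P(\ell\le r)\le Cr\,\mathbb E\tau/n$, which is at most $1/2$ when $r$ is a small multiple of $\sqrt n$. This gives the second bound.

By the Doeblin property, there is a bounded $\psi$ for which

$$
D_t=h(X_{t-1},X_t)-\gamma+\psi(X_t)-\psi(X_{t-1})
$$

are bounded martingale differences. The terms in $\psi$ cancel around the cycle, so $V=\sum_tD_t1\{\tau_0<t\le\tau\}$. Doob's inequality gives $\mathbb EV^2\le C\,\mathbb E\tau$, which is the third bound.

The last bound needs more care, because $\tau_0$ is not a stopping time. Fix a history $X_0,\ldots,X_{t-1}$ without repetitions. Let $q(v)$ be the conditional probability of $\{\tau_0<t\}$ given this history and $X_t=v$. We claim that, for unvisited $v$ and $v'$,

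$$
|q(v)-q(v')|\le C(t+\sqrt n)/n. \tag{8}
$$

Write the transition kernel as $c'\,\mathrm{Unif}+(1-c')P'$, with a constant $c'\in(0,1/2]$. Continue the chain from $v$ and from $v'$ as follows. The two copies move by $P'$ until time $t+G$, where $G\ge1$ is a common geometric variable. At that time they jump to the same uniform state, and afterwards they move together. Call the states at times $t,\ldots,t+G-1$ private. Let $\tau^*$ be the first time that the common part either revisits itself or hits one of $X_0,\ldots,X_{t-1}$.

Both copies have $\tau=\tau^*$ and the same $\tau_0$, unless a private state occurs twice in one of them by time $\tau^*$. Each step lands on a given state with conditional probability at most $C/n$. The common part lasts $O(\sqrt n)$ steps on average, independently of the private states. The exception therefore has probability at most $C\,\mathbb E\{G(t+G+\sqrt n)\}/n$, which proves (8).

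Now $D_t$ has conditional mean zero, and $X_t$ is a visited state with conditional probability at most $Ct/n$. Together with (8), this gives

$$
|\mathbb E\{D_t\,q(X_t)\mid X_0,\ldots,X_{t-1}\}|\le C(t+\sqrt n)/n.
$$

Hence $|\mathbb EV|\le C\sum_t\mathbb P(\tau\ge t)(t+\sqrt n)/n\le C$. ∎

Let $\beta(\lambda)=1-\lambda/(e^\lambda-1)$. This is the probability that a Poisson variable with mean $\lambda$ is at least two, given that it is positive.

**Lemma A.5.** *Consider the Poisson model with kernel $a_K\to a$, where $\rho(a)>1$. Let $\delta_K\in(0,1]$, and let the functions $u_K$ lie between two positive constants. Suppose that, uniformly,*

$$
\delta_K^{-1}\{u_K(x)a_K(x,y)-u_K(y)a_K(y,x)\}\to J(x,y),
$$

*where $J$ is bounded and $\int J(x,y)\zeta(y)\,dy=0$ for all $x$. Put*

$$
\Gamma(x,y)=\beta(A\zeta(x))\,\zeta(x)\zeta(y)J(x,y). \tag{9}
$$

*Let $f:\mathcal V^2\to[0,1]$ be independent of the graph given the types, and suppose that (7) holds whp. Then*

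$$
R(f)\ge c\,\delta_KK-O_p(\sqrt K),
$$

*where $c>0$ depends on $f$ only through $c_0$.*

**Proof.** Condition on the types and on $f$. We may assume that (7) holds, and that the errors in (6) are $o(1)$ for the kernels used below. We treat the positive sign in (7); the other case is symmetric. Subscripts denote evaluation at the types of items.

*Step 1: each round is an exact Markov chain.*

Let $\mathcal F_k$ record $H_1,\ldots,H_k$, together with the walks and the numbers $s(i)$ of the rounds before $k$. Recall that $H_l$ is the core of $\mathcal V\setminus W_l$ exactly when two things hold:

- every item of $H_l$ has an arc into $H_l$;
- the set $\mathcal V\setminus(W_l\cup H_l)$ contains no directed cycle and has no arc into $H_l$.

For $l\le k$, the second requirement involves only arcs that leave items outside $H_k$. The same is true of the earlier walks. For $i\in H_k$, the first requirements for all $l\le k$ reduce to the one for $l=k$, because the cores are nested.

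Given $\mathcal F_k$, the sets of arcs from the items $i\in H_k$ into $H_k$ are therefore independent Poisson collections, each conditioned to be nonempty. Write $H=H_k$ and $\lambda_i=(\mathbf A1_H)_i$. Round $k$ is then the Markov chain on $H$ with

$$
P(i,j)=a_{ij}/(K\lambda_i),
$$

stopped at its first repetition. Given the path, the events $\{s(i)\ge2\}$ are independent, with probabilities $\beta(\lambda_i)$. So, given the path, $T_k$ has variance at most the cycle length $\ell_k$, and its mean is the sum around $C_k$ of

$$
h(i,j)=\beta(\lambda_i)f(i,j)-\beta(\lambda_j)f(j,i).
$$

Let $\gamma(H)$ be the stationary mean of $h$. When $H_k$ is nonempty, Lemma A.4 gives

$$
|\mathbb E\{T_k-\gamma(H_k)\ell_k\mid\mathcal F_k\}|\le C,\qquad\mathbb E[\{T_k-\gamma(H_k)\ell_k\}^2\mid\mathcal F_k]\le C\sqrt K. \tag{10}
$$

*Step 2: the drift is at least of order $\delta_K$.*

Let $\mathcal B$ consist of the rows of the matrices $(a_{ij})$, $(J_{ij})$ and $(f(i,j)J_{ij})$, the vector of ones, and the vector with entries $\beta(A\zeta(x_i))K^{-1}\sum_jf(i,j)J_{ij}\zeta_j$. These vectors are uniformly bounded. Call $H$ *good* if $|\langle b,1_H-\zeta\rangle|\le\eta K$ for all $b\in\mathcal B$. For small $\eta$, a good set has at least $cK$ items.

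For good $H$, define a law on $H$ by $\omega_i=u_K(x_i)\lambda_i/(KZ)$. The normalizing constant $Z$ lies between two positive constants. We have

$$
\omega_iP(i,j)-\omega_jP(j,i)=\frac{\delta_K\{J_{ij}+o(1)\}}{K^2Z}.
$$

Sum over $j\in H$, and use goodness, (6) and $\int J(x,y)\zeta(y)\,dy=0$. This gives $\|\omega-\omega P\|_1\le C\delta_K(\eta+o(1))$. By the Doeblin property, the stationary law is within $C\delta_K(\eta+o(1))$ of $\omega$. Hence

$$
\begin{aligned}
\frac{\gamma(H)}{\delta_K}&=\frac1{K^2Z}\sum_{i,j\in H}\beta(\lambda_i)f(i,j)J_{ij}+O(\eta)+o(1)\\
&=\frac1{K^2Z}\sum_{i,j}\Gamma_{ij}f(i,j)+O(\eta)+o(1).
\end{aligned}
$$

In the second line, goodness was used to replace $\lambda_i$ by $A\zeta(x_i)$, then $1_H(j)$ by $\zeta_j$, and then $1_H(i)$ by $\zeta_i$. Fix $\eta$ small relative to $c_0$. By (7), $\gamma(H)\ge c\delta_K$ for every good $H$ and all large $K$.

*Step 3: summing over rounds.*

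By Lemma A.3, there is $\epsilon>0$ such that whp $H(W)$ is good for all $|W|\le\epsilon K$. Let $I_k$ indicate that round $k$ takes place with $H_k$ good; it is $\mathcal F_k$-measurable. Let $\tau_k$ be the number of items visited in round $k$. All sums below run over $k\le\epsilon_1\sqrt K$, where $\epsilon_1$ is a small constant.

By Lemma A.4 and Chebyshev's inequality for martingales,

$$
\sum I_k\tau_k\le C\epsilon_1K+O_p(K^{3/4}).
$$

This is at most $\epsilon K$ whp if $\epsilon_1$ is small enough. Induction on $k$ then shows that whp all these $I_k$ equal one. In the same way, $\sum I_k\ell_k\ge c\epsilon_1K-O_p(K^{3/4})$.

Finally, consider $\sum I_k\{T_k-\gamma(H_k)\ell_k\}$. By (10), its conditional means sum to $O(\sqrt K)$ and its conditional variances sum to $O(K)$. It is therefore $O_p(\sqrt K)$. Combining these estimates gives $\sum T_k\ge c\delta_KK-O_p(\sqrt K)$. ∎

### Proof of Theorem 3.1

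(i) The expected number of directed cycles of length $\ell$ is at most $\operatorname{tr}(A^\ell)/\ell$. By Lemma A.1(b),

$$
\mathbb E\,e(\mathcal D)\le\sum_{\ell\ge3}\operatorname{tr}A^\ell\le C.
$$

By Theorem 2.2, a test of level $\alpha_K$ has power at most $2^k\alpha_K+C/k$ for every $k$. Let $K\to\infty$ and then $k\to\infty$.

(ii) We work in the Poisson model. Choose $q$ with $(1-1/q)\rho>1$. The pilot sample has kernel $a/q$, and the remaining sample has kernel $a'=(1-1/q)a$. Take $\zeta$ and $u$ from Lemma A.1(c) for $a'$. The kernel assumptions of Lemma A.5 hold for $a'$ with $\delta_K=1$, $u_K=u$ and

$$
J(x,y)=u(x)a'(x,y)-u(y)a'(y,x).
$$

Since $u$ is regular, $\bar J=0$ would make $\bar a$ linear, with merits $-\log u$. Thus $\bar J\ne0$. The other factors in (9) are regular, so $\bar\Gamma\ne0$.

Lemma A.2, applied to the pilot sample, provides $F,F',L$ for which (7) holds. By Lemma A.5, $R_r\ge cK$ whp for the fixed index $r$ of $(F,F',L,q)$. The claim follows from (4).

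(iii) At criticality no comparisons can be spared for a pilot sample. We use short cycles instead, as Mossel, Neeman and Sly (2015) do for block models. Normalize $\int\varphi\varphi^*=1$ and put

$$
\Gamma(x,y)=\varphi^*(x)a(x,y)\varphi(y)-\varphi^*(y)a(y,x)\varphi(x).
$$

Here $\bar\Gamma=0$ would make $\bar a$ linear, with merits $\log(\varphi/\varphi^*)$. So Lemma A.2 gives $F,F',L$ for which (7) holds when (3) is computed from all the data. We treat the positive sign.

*The test.* Fix $r$, and call a cycle of $\mathcal G$ *short* if its length is at most $r$. Do not reject if two short cycles share an item. By a first moment count, this event has probability $o(1)$. Compute $f$ as in (3) from the comparisons that lie on no short cycle. This changes the tree counts at only $O_p(1)$ items, so (7) holds whp with $c_0/2$.

Let $N$ be the number of short cycles that are directed cycles of $\mathcal D$. For each of them, put

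$$
Z_C=|C|^{-1}\sum_{(i\to j)\in C}\{f(i,j)-f(j,i)\}\in[-1,1].
$$

Reject if $|\sum_CZ_C|>\{2N\log(2/\alpha)\}^{1/2}$. Under (1), condition on which short cycles are directed and on all outcomes off those cycles. Their directions are then independent and fair. By Hoeffding's inequality, the test has level $\alpha$.

*Its power.* The mean and the variance of $N$ both tend to $\sum_{\ell=3}^r\operatorname{tr}(A^\ell)/\ell$, because distinct overlapping cycles contribute $O(1/K)$. By Lemma A.1(b), this sum diverges as $r\to\infty$.

Call a directed short cycle *bad* if $Z_C<c_0/4$. To find the expected number of bad cycles of length $\ell$, insert the cycle $i_1\to\cdots\to i_\ell\to i_1$ into $\mathcal D$ and give it the weight $K^{-\ell}\prod_ta_{i_ti_{t+1}}$. The required number is $1/\ell$ times the expected total weight of the tuples whose inserted cycle is bad. For all but $o_p(K^\ell)$ tuples, the items are at mutual distances greater than $r$ in $\mathcal G$. The inserted cycle is then the only new short cycle, and $f$ is unchanged.

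Consider the Doeblin chain on $\mathcal V$ with $P(i,j)\propto a_{ij}\varphi(x_j)$. By (6) and $\rho=1$, uniformly in $i$ and $j$,

$$
P(i,j)=(1+o_p(1))\frac{a_{ij}\varphi(x_j)}{K\varphi(x_i)}.
$$

The weight of a tuple is thus at most $C+o_p(1)$ times its probability under the stationary chain, with $C$ independent of $\ell$. The stationary law is within $o_p(1)$ in total variation of the law proportional to $\varphi(x_i)\varphi^*(x_i)$. By (7), the stationary mean of $f(i,j)-f(j,i)$ is therefore at least $c_0/3$ whp.

By Chebyshev's inequality, the stationary chain produces a bad tuple with probability at most $C/\ell$. The expected number of bad cycles thus has limit superior at most $\sum_\ell C/\ell^2$, uniformly in $r$. All other directed short cycles have $Z_C\ge c_0/4$, so the limit inferior of the power tends to one as $r\to\infty$. This holds for every $\alpha>0$, and a diagonal choice of $\alpha_K\to0$ and of $r$ proves detectability. ∎

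### Proof of Theorem 3.2

Given the types, compare the alternative with the null model that has $\delta_K=0$. Each pair contributes a $\chi^2$ divergence of $O(\delta_K^2/K)$. By the Cauchy–Schwarz inequality, a test of level $\alpha$ has power at most $\{\alpha\exp(CK\delta_K^2)\}^{1/2}$. Detectability therefore requires $K\delta_K^2\to\infty$.

For the converse, choose $q$ as in the proof of Theorem 3.1(ii). Let $a_K$ and $a$ now denote the kernels of the sample that remains after the pilot is removed. This rescaling changes neither $\mathcal I$ nor $\overline{ag}/\bar a$.

The kernel $w(x,y)=e^{-\mu(x)}a(x,y)$ is symmetric. Hence $e^{-\mu}$ solves the second equation of Lemma A.1(c), so $\mu$ is $\mathcal I$-measurable. Consider the reversible Doeblin chain with transition density proportional to $w(x,y)\zeta(y)$. By skew-symmetry, $g$ has stationary mean zero for this chain. There is therefore a bounded $\psi$ such that

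$$
J(x,y)=w(x,y)\{g(x,y)+\psi(x)-\psi(y)\}
$$

satisfies $\int J(x,y)\zeta(y)\,dy=0$ for all $x$. With $u_K=\exp(-\mu+\delta_K\psi)$,

$$
u_K(x)a_K(x,y)-u_K(y)a_K(y,x)=u_K(y)a_K(y,x)\big[e^{\delta_K\{g(x,y)+\psi(x)-\psi(y)\}}-1\big].
$$

Divided by $\delta_K$, this converges uniformly to $J$.

By Lemma A.1(a), conditioning either argument of $w$ on $\mathcal I$ already gives $\bar w$. Consequently

$$
\bar J=\bar w\,\{\overline{ag}/\bar a+\Pi\psi(x)-\Pi\psi(y)\},
$$

which is nonzero by assumption. Lemmas A.2 and A.5 now give $R_r\ge c\delta_KK-O_p(\sqrt K)$ for a fixed $r$. If $K\delta_K^2\to\infty$, then $\mathsf p\to0$ in probability. Rejecting when $\mathsf p\le\alpha_K$, with $\alpha_K\to0$ slowly enough, proves detectability. ∎

### Proof of Proposition 3.1

(i) Condition on the vectors $z_i=(t_F(x_i))_F$. Let $\mathbb Q$ be the law of the data under the kernel $\bar a$. It is a product over pairs, and it satisfies (1) given $\mathcal G$. Hence $\mathbb E_{\mathbb Q}\phi\le\alpha$. It suffices to bound the second moment, under $\mathbb Q$, of the likelihood ratio of the alternative.

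Let $x_i'$ be conditionally independent copies of the types. Put $X_i=(x_i,x_i')$ and

$$
h_{ij}=\frac{(a-\bar a)(x_i,x_j)\,(a-\bar a)(x_i',x_j')}{\bar a(x_i,x_j)}.
$$

Then $|h_{ij}|\le1/8$. By Lemma A.1(a), $h_{ij}$ has mean zero given either $X_i$ or $X_j$. The second moment equals

$$
\mathbb E\prod_{i<j}\Big\{1+\frac{h_{ij}+h_{ji}}K+O(K^{-2})\Big\}\le C\,\mathbb E\exp\Big(K^{-1}\sum_{i\ne j}h_{ij}\Big).
$$

For $S\subset\mathcal V$ and $i\in S$, put $Z_i=4K^{-1}\sum_{j\notin S}h_{ij}$. The exponent above is the average of $\sum_{i\in S}Z_i$ over all subsets $S$. By Jensen's inequality, it is enough to bound $\mathbb E\exp\sum_{i\in S}Z_i$ for a fixed nonempty $S$.

Given $X_{S^c}$, the $Z_i$ are independent and centered, with $|Z_i|\le1/2$. Using $e^z\le1+z+z^2$ and then Jensen's inequality,

$$
\mathbb E\exp\sum_{i\in S}Z_i\le\mathbb E\exp\sum_{i\in S}\mathbb E(Z_i^2\mid X_{S^c})\le\max_{i\in S}\mathbb E\,e^{KZ_i^2}.
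$$

Given $X_i$, Hoeffding's lemma shows that $\sqrt KZ_i$ is sub-Gaussian with variance proxy $1/4$. The last expectation is therefore at most $\sqrt2$, and every test of level $\alpha$ has power at most $C\sqrt\alpha$.

(ii) We may rescale so that $\rho(a)>1$. Define $J$ and $\Gamma$ for $a$ as in the proof of Theorem 3.1(ii). Since $a$ is not linear, $\Gamma\ne0$.

Consider the $\sigma$-field generated by the functions $A1_S$ and $A^*1_S$, where $S$ runs over intervals with rational endpoints. Up to null sets, $\zeta$ and $u$ are measurable with respect to it, and $a$ is measurable with respect to its square. The latter is then also true of $\Gamma$. Hence there are finitely many of these functions, $\theta=(\theta_1,\ldots,\theta_l)$, and a Lipschitz function $h$ with values in $[0,1]$, such that

$$
\Big|\iint h(\theta(x),\theta(y))\,\Gamma(x,y)\Big|=2c_0>0.
$$

Let $S_1,\ldots,S_l$ be the corresponding intervals.

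Split Poisson data with kernel $d\,a$ into a main sample with kernel $a$ and a pilot sample with kernel $(d-1)a$. Call the first $\lfloor\epsilon K\rfloor$ items seeds, and suppose for the moment that we know which seeds have types in each $S_k$. Count the pilot wins of $i$ against these seeds, or its losses if $\theta_k=A^*1_{S_k}$, and divide by $(d-1)\epsilon$. This defines $\hat\theta_k(i)$.

For each $k$, these counts are independent Poisson variables given the types. By the argument for (6) and the law of large numbers, whp

$$
K^{-1}\sum_i\|\hat\theta(i)-\theta(x_i)\|\le C\{(d-1)\epsilon\}^{-1/2}.
$$

So $f(i,j)=h(\hat\theta(i),\hat\theta(j))$ satisfies (7) once $(d-1)\epsilon$ is large. By Lemma A.5, $R(f)\ge cK$ whp, where $c$ depends on neither $d$ nor $\epsilon$.

The actual test tries all assignments of the seeds to the sets $S_k$, of which there are at most $2^{l\epsilon K}$. It rejects if any of them gives $R(f)\ge cK$. Its power tends to one, and by Theorem 2.1 its level is at most $4\cdot2^{l\epsilon K}e^{-c^2K/8}$. Choose $\epsilon$ small enough that this tends to zero, and then choose $d$ large. ∎
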